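# Random Costs, Plane Trees and Negative Definite Transportation on Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monge-Kantorovich cost $d_{\rm MK}(r,c)$ between two histograms, the minimum of $\langle F,T\rangle$ over the transportation polytope $U(r,c)$, is in general not negative definite. A known remedy replaces the minimum by a sum over all plans $F$. We ask whether one can instead keep the minimum and average over the cost matrix $T$. We prove that one can when the entries of $T$ are logarithms of independent exponential variables, by solving this random transportation problem exactly for arbitrary margins. For generic margins, the optimal plan is a uniformly distributed weighted plane tree. For all margins, the mean cost is a constant minus an explicit dot-product of features of $r$ and $c$, computable in $O(d^2N)$ operations for integral histograms with $d$ bins and sum $N$. When one histogram is a cloud of points we obtain the whole law of the cost in closed form. We finally show that the distribution matters: with Gaussian or exponential costs, the average is not negative definite.

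## 1 Introduction

Optimal transportation is a natural way to compare histograms, but it fits poorly with kernel methods. The Monge-Kantorovich distance is negative definite for some special ground metrics [Gardner *et al.*, 2015], and not in general [Naor and Schechtman, 2007].

Cuturi [2007] recovered positive definiteness by giving up the optimal plan in favor of the whole polytope. He showed that the number of integral plans between $r$ and $c$ is a positive definite kernel, and later extended this to their generating function [Cuturi, 2012]. These kernels are hard to compute. Their study draws on an identity of Barvinok [2008]: if each $r_i\times c_j$ block of an $N\times N$ matrix is filled with an independent standard exponential variable $\gamma_{ij}$, the expected permanent is $\prod_i r_i!\prod_j c_j!$ times the number of integral plans.

The smallest term of that random permanent is $e^{d_{\rm MK}(r,c)}$, for the costs $t_{ij}=\log\gamma_{ij}$. This suggests a question which seems not to have been raised: *does the optimal cost become negative definite once it is averaged over the cost matrix?* For these costs it does. Let $R_p$ and $C_p$ be the masses left in $r$ and $c$ when every bin of each histogram is kept independently with probability $p$. We prove that

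$$E\,d_{\rm MK}(r,c)=N\,E[t_{11}]-\frac12\int_0^1\frac{E\min(R_p,C_p)-Np^2}{p^2(1-p)^2}\,dp, \tag{1}$$

and that the integral is a positive definite kernel.

Exact results on transportation with independent random costs have centered on assignments. With exponential costs, the optimal $n\times n$ assignment has mean $\sum_{k\le n}k^{-2}$, as conjectured by Parisi [1998] and proved by Linusson and Wästlund [2004] and Nair *et al.* [2005]. Wästlund [2010] allows integral capacities at the vertices, in a model where each further unit sent between two vertices uses a new edge with its own cost. More recently, Wästlund [2026] found a recursion for the law of the assignment cost, and Mordant [2026] proved a central limit theorem for uniform costs. To our knowledge, (1) is the first formula of this kind for linear costs and arbitrary margins.

Several of our ingredients have precedents. The variables $-t_{ij}$ follow the Gumbel law, which yields entropies in matching models with infinitesimal agents [Galichon and Salanié, 2022] and is used to sample permutations [Mena *et al.*, 2018]. Logarithmic costs also arise in the large-dimension limit of mean field matching [Houdayer *et al.*, 1998]. Conditioning on an optimal basis is classical [Dyer *et al.*, 1986], and Mordant [2026] also changes variables to dual potentials along a tree. Following trees across the walls $r(I)=c(J)$ is a device found in [Kochetkov, 2013] and in Hurwitz theory [Shadrin *et al.*, 2008].

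We determine the law of the optimal plan in Section 2. In Section 3 we prove (1), along with a variant in which the average is a true distance between labeled histograms. Section 4 treats clouds of points. Section 5 discusses computation and other cost distributions.

## 2 The optimal plan as a random plane tree

Let $r\in\mathbb R_+^m$ and $c\in\mathbb R_+^n$ have the same sum $N>0$. We write $U(r,c)$ for the polytope of nonnegative real matrices with these margins, and

$$d_{\rm MK}(r,c)=\min_{F\in U(r,c)}\langle F,T\rangle .$$

For integral margins the minimum is attained at an integral plan. Until Section 5.2, $t_{ij}=\log\gamma_{ij}$, where the $\gamma_{ij}$ are independent standard exponential variables. By dominated convergence, $E\,d_{\rm MK}$ is continuous in $(r,c)$.

Write $r(I)=\sum_{i\in I}r_i$. A *cut* is a pair $(I,J)$ of nonempty proper subsets of the rows and of the columns. Its *wall* is the hyperplane $r(I)=c(J)$. Two cuts have the same wall only if they are equal or complementary. Margins are *generic* if they are positive and lie on no wall, and the connected components of the set of generic margins are called *chambers*.

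For a spanning tree $\tau$ of the complete bipartite graph on rows and columns, there is a unique real matrix $F^\tau=F^\tau(r,c)$ supported on $\tau$ with margins $r,c$. Its entry on an edge $(i,j)$ is $r(I)-c(J)$, where $I$ and $J$ are the rows and columns on the side of $i$ once that edge is deleted. The tree is *feasible* if all these entries are positive. The set $\mathcal T(r,c)$ of feasible trees is constant on each chamber, where it indexes the vertices of $U(r,c)$ [Peyré and Cuturi, 2019, Section 3.4].

If $\tau$ has row degrees $a_i$ and column degrees $b_j$, we set

$$w(\tau)=\prod_i(a_i-1)!\prod_j(b_j-1)! .$$

This is the number of ways to order the edges cyclically around each vertex, that is, to turn $\tau$ into a plane tree.

**Proposition 1** *For generic margins the optimal plan $F^\star$ is almost surely unique, and*

$$P(F^\star=F^\tau)=\frac{w(\tau)}{(m+n-2)!},\qquad \tau\in\mathcal T(r,c).$$

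*Moreover, for $s>-1/N$ we have $E\,e^{s\,d_{\rm MK}(r,c)}=\sum_{\tau\in\mathcal T(r,c)}Z_\tau(s)$, where*

$$Z_\tau(s)=\frac{\prod_i\Gamma(a_i+sr_i)\prod_j\Gamma(b_j+sc_j)}{\Gamma(m+n-1+sN)} . \tag{2}$$

The proof uses the dual variables in multiplicative form. For any spanning tree $\tau$, there are unique positive vectors $x,y$ with $x_iy_j=\gamma_{ij}$ on $\tau$ and $\sum_jy_j=1$. Let $D_\tau$ be the event that $\gamma_{ij}>x_iy_j$ for all $(i,j)\notin\tau$, which says that all reduced costs are positive. This event does not depend on the margins.

**Lemma 2** *For every spanning tree, $P(D_\tau)=w(\tau)/(m+n-2)!$. Conditionally on $D_\tau$, the variables $x_1,\dots,x_m,y$ are independent, $x_i$ is Gamma with shape $a_i$, and $y$ is Dirichlet with parameters $b_1,\dots,b_n$.*

*Proof.* Normalize first by $y_n=1$ instead. The map from $(\log x,\log y)$ to $(\log\gamma_{ij})_{(i,j)\in\tau}$ is linear. It is triangular with unit diagonal if we root $\tau$ at column $n$ and pair each other vertex with the edge to its parent. Hence

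$$\prod_{(i,j)\in\tau}\frac{d\gamma_{ij}}{\gamma_{ij}}=\prod_i\frac{dx_i}{x_i}\prod_{j<n}\frac{dy_j}{y_j}.$$

Now divide $y$ by its sum and multiply $x$ by that sum. The right-hand side becomes $\prod_i(dx_i/x_i)\,dy_1\cdots dy_{n-1}/(y_1\cdots y_n)$.

An edge of $\tau$ contributes the density $e^{-x_iy_j}$. A pair outside $\tau$ contributes the probability $P(\gamma_{ij}>x_iy_j)$, which is also $e^{-x_iy_j}$. The product of these $mn$ factors is $e^{-\sum_ix_i}$. Since $\prod_\tau\gamma_{ij}=\prod_i x_i^{a_i}\prod_j y_j^{b_j}$, the law of $(x,y)$ restricted to $D_\tau$ has density

$$\prod_i x_i^{a_i-1}e^{-x_i}\prod_jy_j^{b_j-1}.$$

Its total mass is $\prod_i\Gamma(a_i)\prod_j\Gamma(b_j)/\Gamma(m+n-1)$, because $\sum_jb_j=m+n-1$. ■

*Proof of Proposition 1.* By complementary slackness, the plan of a feasible tree is optimal if and only if its reduced costs are nonnegative, and it is the only optimal plan if they are positive. Almost surely no reduced cost vanishes. The events $D_\tau$, $\tau\in\mathcal T(r,c)$, thus partition the probability space up to a null set, and $F^\star=F^\tau$ on $D_\tau$.

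For any tree, $\langle F^\tau,T\rangle=\sum_ir_i\log x_i+\sum_jc_j\log y_j$. Lemma 2 therefore gives $E[e^{s\langle F^\tau,T\rangle};D_\tau]=Z_\tau(s)$. ■

Since probabilities add up to one, all generic margins satisfy

$$\sum_{\tau\in\mathcal T(r,c)}w(\tau)=(m+n-2)! . \tag{3}$$

This count of weighted plane trees is Theorem 2 of Kochetkov [2013], who obtained it from Belyi functions and credits an earlier conditional proof to Dremov. Proposition 1 says that optimal transportation draws one of these plane trees uniformly and forgets its embedding.

## 3 The average optimal cost as a kernel for margins

Any fixed plan has mean cost $N\,E[t_{11}]$. We consider the mean saving achieved by optimizing,

$$k_{\rm av}(r,c)\overset{\rm def}{=}N\,E[t_{11}]-E\,d_{\rm MK}(r,c).$$

Let $R_p=\sum_ir_i\xi_i$, with independent Bernoulli variables $\xi_i$ of mean $p$. For $0<p<1$ and $0\le u<N$, define

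$$\phi_r(p,u)=\frac{P(R_p>u)-p}{p(1-p)}.$$

**Proposition 3** *For all nonnegative histograms $r,c$ of sum $N$, with any numbers of bins,*

$$k_{\rm av}(r,c)=\frac12\int_0^1\!\!\int_0^N\phi_r(p,u)\,\phi_c(p,u)\,du\,dp . \tag{4}$$

*Hence $k_{\rm av}$ is positive definite, $E\,d_{\rm MK}$ is negative definite, and $\exp(-\theta\,E\,d_{\rm MK})$ is positive definite for every $\theta>0$.*

Integrating over $u$ turns (4) into (1). For the proof, let $\ell_\tau(r,c)=E[\langle F^\tau,T\rangle;D_\tau]=Z_\tau'(0)$. This is a linear form in $(r,c)$, and on each chamber

$$E\,d_{\rm MK}(r,c)=\sum_{\tau\in\mathcal T(r,c)}\ell_\tau(r,c). \tag{5}$$

The next two lemmas describe how this sum changes across a wall. We fix a cut $(I,J)$ and put $\delta=r(I)-c(J)$.

**Lemma 4** *Let $z$ be a pair of positive margins on the wall $\delta=0$ and on no other wall. The restrictions of $z$ to $(I,J)$ and $(I^c,J^c)$ are generic. Let $\mathcal S$ and $\mathcal S'$ be their sets of feasible trees. When $\delta$ passes from negative to positive near $z$, the set $\mathcal T(r,c)$ gains the trees $\sigma\cup\sigma'\cup\{e\}$ with $\sigma\in\mathcal S$, $\sigma'\in\mathcal S'$ and $e\in I\times J^c$. It loses those with $e\in I^c\times J$, and is otherwise unchanged.*

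*Proof.* A balanced cut of either restriction would put $z$ on a second wall. A tree $\tau$ can change status only if the entry of $F^\tau$ on one of its edges $e$ vanishes at $z$. Deleting $e$ then leaves a tree $\sigma$ on $(I,J)$ and a tree $\sigma'$ on $(I^c,J^c)$.

At $z$, the entries on the other edges are those of $F^\sigma$ and $F^{\sigma'}$. They are nonzero, and they are all positive exactly when $\sigma\in\mathcal S$ and $\sigma'\in\mathcal S'$. The entry on $e$ is $\delta$ if $e\in I\times J^c$, and $-\delta$ if $e\in I^c\times J$. ■

**Lemma 5** *For any spanning trees $\sigma$ of $(I,J)$ and $\sigma'$ of $(I^c,J^c)$,*

$$\sum_{e\in I\times J^c}\ell_{\sigma\cup\sigma'\cup\{e\}}-\sum_{e\in I^c\times J}\ell_{\sigma\cup\sigma'\cup\{e\}}=\frac{w(\sigma)\,w(\sigma')}{(m+n-3)!}\,\delta .$$

*Proof.* Let $a_i,b_j$ be the degrees in the forest $\sigma\cup\sigma'$, and set

$$G(s)=\prod_i\Gamma(a_i+sr_i)\prod_j\Gamma(b_j+sc_j).$$

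Adding the edge $(i,j)$ multiplies $G(s)$ by $(a_i+sr_i)(b_j+sc_j)$. Put $\alpha=|I|+|J|-1$ and $\Lambda=m+n-2+sN$. The row degrees of $\sigma$ add up to $\alpha$, and so do its column degrees. The corresponding difference of sums of $Z_\tau(s)$ is therefore $G(s)/\Gamma(\Lambda+1)$ times

$$(\alpha+sr(I))(\Lambda-\alpha-sc(J))-(\Lambda-\alpha-sr(I))(\alpha+sc(J))=\Lambda s\delta .$$

This difference equals $s\delta\,G(s)/\Gamma(\Lambda)$, and differentiating at $s=0$ gives the claim. ■

*Proof of Proposition 3.* If $m=1$ or $n=1$, both sides of (4) vanish, so let $m,n\ge2$. Apply (3) to both restrictions in Lemma 4 and sum Lemma 5 over $\mathcal S\times\mathcal S'$. The linear form (5) changes across the wall by $\beta_{IJ}\,\delta$, where

$$\beta_{IJ}=\frac{(|I|+|J|-2)!\,(|I^c|+|J^c|-2)!}{(m+n-3)!}=\int_0^1p^{|I|+|J|-2}(1-p)^{|I^c|+|J^c|-2}\,dp .$$

The key fact is that this coefficient does not depend on where the wall is crossed. Each wall comes from two cuts, so the function

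$$E\,d_{\rm MK}(r,c)-\frac14\sum_{\text{cuts }(I,J)}\beta_{IJ}\,|r(I)-c(J)| \tag{6}$$

is given by the same linear form on adjacent chambers. Any two chambers are joined by a path which crosses one wall at a time. Hence (6) is linear on generic margins, and by continuity on all margins.

We now expand the right-hand side $K(r,c)$ of (4). Since $p=\sum_Ip^{|I|}(1-p)^{m-|I|}|I|/m$, we have

$$\phi_r(p,u)=\sum_{0<|I|<m}p^{|I|-1}(1-p)^{|I^c|-1}\Big(\mathbf 1[r(I)>u]-\frac{|I|}m\Big), \tag{7}$$

the terms of the empty and full sets being zero. In particular $\phi_r$ is bounded, and

$$K(r,c)=\frac12\sum_{\text{cuts }(I,J)}\beta_{IJ}\Big(\min(r(I),c(J))-\frac{|J|}n r(I)-\frac{|I|}m c(J)+\frac{|I||J|}{mn}N\Big).$$

Using $\min(a,b)=(a+b-|a-b|)/2$ and comparing with (6), we see that $k_{\rm av}-K$ is linear in $(r,c)$. It is invariant under permutations of the rows and of the columns, so it is a constant multiple of $N$.

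For $r=(N,0,\dots,0)$ there is only one plan, so $k_{\rm av}=0$. Also $\phi_r=0$, so $K=0$. This proves (4). The remaining assertions follow, since the exponential of a positive definite kernel is positive definite. ■

Like the volume kernel of [Cuturi, 2007], $k_{\rm av}$ ignores the labels of the bins. For two bins it equals $\min(r_1,r_2,c_1,c_2)$, which is the number of integral plans minus one. The feature map loses nothing but labels and empty bins, because $\phi_r(0^+,u)+1$ is the number of bins heavier than $u$.

Labels can be restored by conditioning. Let $m=n=d$, and let $\mathcal I$ be the event, of probability $1/d!$, that the identity is the optimal assignment for $T$. On $\mathcal I$, the arc lengths $\lambda_{ij}=t_{ij}-(t_{ii}+t_{jj})/2$ have no negative cycle. Let $\hat T$ be their shortest-path matrix, and $\hat d_{\rm MK}$ the transportation cost for $\hat T$. The matrix $\hat T$ has a null diagonal and obeys the triangle inequality, although it need not be symmetric or nonnegative. Below, $B$ is Euler's Beta function.

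**Proposition 6** *For histograms $r,c\in\mathbb R_+^d$ of equal sum,*

$$E[\hat d_{\rm MK}(r,c)\mid\mathcal I]=\frac14\sum_{k=1}^{d-1}\binom dk B(2k-1,\,2d-2k-1)\sum_{|I|=k}|r(I)-c(I)| .$$

*This average is thus a distance which embeds isometrically in $\ell_1$, and is negative definite.*

*Proof.* Fix $N$ and $L>N$, and let $\tilde r=r+L\mathbf 1$, $\tilde c=c+L\mathbf 1$. Routing a plan of $U(r,c)$ along shortest paths gives a flow which sends at most $N$ out of each bin. Filling in the diagonal turns this flow into an element of $U(\tilde r,\tilde c)$. Conversely, the off-diagonal part of any element of $U(\tilde r,\tilde c)$ splits into cycles and paths from $(r-c)_+$ to $(c-r)_+$. Hence on $\mathcal I$,

$$d_{\rm MK}(\tilde r,\tilde c)=\hat d_{\rm MK}(r,c)+\sum_it_{ii}(\tilde r_i+\tilde c_i)/2 .$$

Next, $F^\tau(\tilde r,\tilde c)=L\,F^\tau(\mathbf 1,\mathbf 1)+F^\tau(r,c)$. Here $F^\tau(\mathbf 1,\mathbf 1)$ is integral and the entries of $F^\tau(r,c)$ lie in $[-N,N]$. If $\tau$ is feasible for $(\tilde r,\tilde c)$, then $F^\tau(\mathbf 1,\mathbf 1)$ is nonnegative and so is a permutation matrix. It is the only perfect matching in $\tau$, its edges carry at least $L-N$, and it is the optimal assignment on $D_\tau$.

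For generic $(\tilde r,\tilde c)$, the event $\mathcal I$ is therefore almost surely the union of the $D_\tau$ over feasible trees containing the diagonal. By Lemma 2, these trees have total weight $(2d-2)!/d!$.

Now restrict (5) and Lemma 4 to trees containing the diagonal. The vanishing edge $e$ is not diagonal, so only cuts with $J=I$ contribute, and $\sigma,\sigma'$ contain their own diagonals. For $|I|=k$, Lemma 5 and the preceding count give the jump

$$\frac{(2k-2)!}{k!}\,\frac{(2d-2k-2)!}{(d-k)!}\,\frac{\delta}{(2d-3)!}.$$

Dividing by $P(\mathcal I)$ and arguing as for (6), we find that the two sides of the proposition differ by an affine function of $(r,c)$. That function is invariant under simultaneous permutations of the bins, hence constant. It vanishes when $r=c$. ■

## 4 The law of the cost for clouds of points

A cloud of $N$ points corresponds to the histogram $\mathbf 1_N=(1,\dots,1)$. In that case the sum over trees in Proposition 1 collapses to a product.

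**Proposition 7** *Let $r_1,\dots,r_m$ be positive integers of sum $N$. For $s>-1/N$,*

$$E\,e^{s\,d_{\rm MK}(r,\mathbf 1_N)}=\frac{N!}{r_1!\cdots r_m!}\;\frac{\Gamma(1+s)^N\prod_i\Gamma\big(1+(1+s)r_i\big)}{\Gamma\big(1+(1+s)N\big)} . \tag{8}$$

*Proof.* The case $m=1$ is immediate. For $m\ge2$ take $0<\varepsilon<1/(2m)$. Replace $r_i$ by $r_i-\varepsilon$ for $i\ge2$, and $r_1$ by $r_1+(m-1)\varepsilon$. The new margins are generic, since no nonempty proper set of rows has integral mass.

Root a feasible tree at row 1. If the subtree of a row $i\ge2$ contains $k$ rows, the edge from $i$ to its parent column carries an integer minus $k\varepsilon$. This amount lies in $(0,1]$, so it equals $1-k\varepsilon>1/2$. Each column therefore has at most one child. Balancing the rows then shows that row 1 is adjacent to $r_1$ leaf columns, and each row $i\ge2$ to $r_i-1$ leaf columns. Conversely, every tree of this form is feasible.

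The leaves and the parent column of each row can be chosen in $\frac{N!}{\prod_i r_i!}\prod_{i\ge2}r_i$ ways. What remains is the choice of an arbitrary tree on the $m$ rows, rooted at 1. If row $i$ has $k_i$ children in that tree, its degree in the bipartite tree is $r_i+k_i$. Exactly $m-1$ columns have degree two, and the others have degree one.

Put $\rho_i=(1+s)r_i$ and $\rho=(1+s)N$. We let $\varepsilon\to0$ in Proposition 1, using the integrable bound $e^{s\,d_{\rm MK}}\le\prod_{ij}\max(1,\gamma_{ij}^{sN})$, and obtain

$$E\,e^{s\,d_{\rm MK}}=\frac{N!}{\prod_i r_i!}\;\frac{\Gamma(1+s)^N\prod_{i\ge2}\rho_i}{\Gamma(\rho+m-1)}\sum_{\text{trees}}\prod_i\Gamma(\rho_i+k_i).$$

Cayley's formula reads $\sum_{\text{trees}}\prod_iz_i^{k_i}=z_1(z_1+\dots+z_m)^{m-2}$. Integrating it against $\prod_iz_i^{\rho_i-1}e^{-z_i}$ shows that the last sum equals

$$\rho_1\prod_i\Gamma(\rho_i)\,\frac{\Gamma(\rho+m-1)}{\Gamma(\rho+1)},$$

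which gives (8). ■

Write $H_k=1+\frac12+\dots+\frac1k$. Differentiating (8) at zero gives a discrete form of the entropy,

$$k_{\rm av}(r,\mathbf 1_N)=NH_N-\sum_ir_iH_{r_i}.$$

In particular $k_{\rm av}(\mathbf 1_N,\mathbf 1_N)=N(H_N-1)$, the counterpart of Parisi's formula for these costs.

With $\psi=\Gamma'/\Gamma$, the cumulant of order $l\ge2$ of the cost is

$$N\psi^{(l-1)}(1)+\sum_ir_i^l\,\psi^{(l-1)}(1+r_i)-N^l\psi^{(l-1)}(1+N).$$

Since $|\psi^{(l-1)}(1+x)|\le(l-2)!\,x^{1-l}$, each of these cumulants is $O(N)$ and the variance is at least $(\pi^2/6-1)N$. The standardized cost is thus asymptotically normal along every sequence of integral histograms $r$ with $N\to\infty$. For two clouds the variance is $(\pi^2/3-2)N+O(1)$.

## 5 Discussion and Counterexamples

We first explain how to evaluate $k_{\rm av}$, and then show that two more familiar cost distributions fail to give a kernel.

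### 5.1 Evaluating the kernel

For an integral histogram with $d$ bins, let

$$A_r(k,u)=\#\{I:|I|=k,\ r(I)>u\}-\binom{d-1}{k-1}.$$

These numbers are obtained from the coefficients of $\prod_i(1+yz^{r_i})$ in $O(d^2N)$ arithmetic operations. By (4) and (7),

$$k_{\rm av}(r,c)=\frac12\sum_{u=0}^{N-1}\sum_{k,l=1}^{d-1}B(k+l-1,\,2d-k-l-1)\,A_r(k,u)\,A_c(l,u).$$

The kernel is therefore rational and can be computed exactly in $O(d^2N)$ operations, with no sampling and no linear program. Table 1 gives its values for $N=4$.

| | (3,1) | (2,2) | (2,1,1) | (1,1,1,1) |
|---|---|---|---|---|
| (3,1) | 1 | 1 | 3/2 | 11/6 |
| (2,2) | 1 | 2 | 2 | 7/3 |
| (2,1,1) | 3/2 | 2 | 8/3 | 10/3 |
| (1,1,1,1) | 11/6 | 7/3 | 10/3 | 13/3 |

Table 1: Gram matrix of $k_{\rm av}$ for $N=4$. The last column can be obtained from either (4) or (8).

### 5.2 Other cost distributions

**Proposition 8** *Let the $t_{ij}$ be independent standard Gaussian variables, or independent standard exponential variables. In either case there exist $d$ and $N$ such that $E\,d_{\rm MK}$ is not negative definite on integral histograms with $d$ bins and sum $N$.*

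*Proof.* Suppose otherwise, and write $g=E\,d_{\rm MK}$. By scaling, continuity and the addition of empty bins, $g$ is negative definite on the set of all finite probability vectors.

*Three rows and three columns.* Identity (5) remains true, with $D_\tau$ the event that the reduced costs are positive. By Lemma 4 and continuity, $g$ is locally a linear form plus $\kappa|\delta|$ at a point lying on a single wall, and $\kappa$ depends only on $\mathcal S$ and $\mathcal S'$.

For $m=n=3$, this $\kappa$ is constant along each wall. Indeed, if the two blocks have shapes $1\times2$ and $2\times1$, their trees are unique. Otherwise we may assume that the wall is $r_1=c_1$, and the feasible trees depend only on which of $r_2,r_3,c_2,c_3$ is smallest. These four cases are exchanged by swapping rows 2 and 3, swapping columns 2 and 3, and transposing, all of which preserve $g$ and $|\delta|$. As in (6), $g$ is a linear form plus a combination of the functions $|r(I)-c(J)|$. On the triangle $r_1+r_2+r_3=1$, the function $g(\cdot,c)$ is thus a sum of functions of one coordinate.

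*Three rows and many columns.* Let $\Delta_{ij}$ be a small finite difference in $r$ in the direction $e_i-e_j$. Evaluating $\Delta_{12}\Delta_{23}\Delta_{31}$ at an interior point of the triangle defines a finitely supported signed measure $\nu$ of total mass zero. It annihilates every function of one coordinate. Hence $\int g(r,c)\,d\nu(r)=0$ whenever $c$ has three bins, and $\iint g\,d\nu\,d\nu=0$. The form $-g$ is positive semidefinite on measures of mass zero, so the Cauchy-Schwarz inequality extends the identity $\int g(r,c)\,d\nu(r)=0$ to every $c$.

For $v\in\mathbb R^3$ and three independent costs $t_i$, let $\pi_i(v)$ be the probability that $i$ minimizes $t_i+v_i$. Take $c$ uniform on $n$ bins and send each column $j$ to the row minimizing $t_{ij}+v_i$. This plan is optimal for its own row margins $\hat r$, and its mean cost is

$$h=E\min_i(t_i+v_i)-\langle\pi(v),v\rangle .$$

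Replacing $\hat r$ by $\pi(v)$ changes the optimal cost by at most $\|\hat r-\pi(v)\|_1\max|t_{ij}|$, whose mean is $O(n^{-1/2}\log n)$. So $g(\pi(v),c)\to h$ as $n\to\infty$.

Wherever $\pi$ is a local diffeomorphism modulo constant vectors $v$, we may view $h$ as a smooth function of $\pi$, with $dh=-\langle v,d\pi\rangle$. Its derivative in the direction $e_1-e_2$ is $v_2-v_1$. Since $\Delta_{12}\Delta_{23}\Delta_{31}h=0$, we get, in the coordinates $(\pi_1,\pi_2)$,

$$\frac{\partial^2(v_2-v_1)}{\partial\pi_1\,\partial\pi_2}=0 . \tag{9}$$

*Exponential costs.* For $v_1<v_2<v_3$, lack of memory gives $\pi_1-\pi_2=1-e^{v_1-v_2}$ and $\pi_3=\frac13e^{v_1+v_2-2v_3}$. This is a local diffeomorphism, and $v_2-v_1=-\log(1-\pi_1+\pi_2)$ violates (9).

*Gaussian costs.* Here $\pi$ is the gradient of a smooth concave function whose Hessian is nondegenerate modulo constants, and $\pi(v)$ tends to the boundary of the triangle as $v\to\infty$ modulo constants. It is thus a diffeomorphism onto the open triangle. By (9), $v_2-v_1=f(\pi_1)-\tilde f(\pi_2)$ with $f,\tilde f$ continuous on $(0,1)$. Taking $v_1=v_2$ shows that $f=\tilde f$ on $(0,\frac12)$. By symmetry,

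$$v_j-v_i=f(\pi_i)-f(\pi_j)\qquad\text{whenever }\pi_i,\pi_j<\tfrac12 .$$

We use the standard estimate $\log P(t\in LC)\sim-\frac12L^2\min_{x\in C}\|x\|^2$ as $L\to\infty$, valid for a closed polyhedron $C$ with nonempty interior which avoids the origin.

For $v=(0,0,L)$ it gives $\log\pi_3\sim-L^2/3$, while $\pi_1\uparrow\frac12$. Therefore $f(p)\sim-\sqrt{3\log(1/p)}$ as $p\to0$. For $v=(0,L,2L)$ it gives $\log\pi_2\sim-L^2/4$ and $\log\pi_3\sim-L^2$. Then $L=f(\pi_2)-f(\pi_3)\sim\frac{\sqrt3}2L$, a contradiction. ■

The separability expressed by (9) is studied in discrete choice theory under the name of additive perturbed utility [Fudenberg *et al.*, 2015]. For Gaussian costs, $-\sqrt{2\pi}\,E\,d_{\rm MK}(r,c)$ is the first intrinsic volume of $U(r,c)$. So the number of lattice points of the polytope is a positive definite kernel of the margins, while its first intrinsic volume is not.

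Our averages do not incorporate a ground metric prescribed in advance, and we have not tested them on data. We also leave two questions open. The first is whether $\log\gamma$ gives, up to location and positive scale, the only nondegenerate law for which $E\,d_{\rm MK}$ is always negative definite. The second is whether $E\,e^{-\theta d_{\rm MK}}$, given by Proposition 1, is itself positive definite for $0<\theta<1/N$.
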